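# THE PRICE OF ISOMETRY IN ONLINE GUARANTEES FOR SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector $x^*\in\mathbb R^N$, known to be $K$-sparse but in fact $K^*$-sparse, is observed as $u=\Phi x^*+n$ in white Gaussian noise of known variance $\sigma^2$. An algorithm returns $\hat x$, together with a bound on $\|\hat x-x^*\|$ that is computed from the data and must hold with probability $1-\alpha$ for every $K$-sparse signal. How small can this online bound be when $\Phi$ has restricted isometry constant at most $\delta$ at order $2K$? We answer up to absolute constants when $\delta\le 1/2$, $\alpha\le 1/10$, $K^*\le K/2$ and $\max\{8,\log(N/\alpha)\}\le K\le N^{1/3}$. With $H=K\log(N/K)$ and $\ell=\log(1/\alpha)$, the best squared bound over all nonadaptive matrices and all algorithms is of order $\sigma^2(K^*\log N+\min\{\sqrt{H\ell}/\delta,H\})$. Requiring a better isometry therefore worsens the guarantee. If the rows may be chosen sequentially, $\sqrt{H\ell}/\delta$ becomes $\sqrt{H\ell/\delta}$. One extra measurement, along the gradient of the data error, gives this entire gain.

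***Index Terms***— online performance guarantees, restricted isometry property, lower bounds, confidence sets, adaptive sensing

## 1. INTRODUCTION

In compressive sensing, a signal $x^*\in\mathbb R^N$ is recovered from

$$u=\Phi x^*+n,\tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ and $n$ has independent $\mathcal N(0,\sigma^2)$ entries. Let $\Sigma_K$ be the set of vectors with at most $K$ nonzeros. The usual assumption on $\Phi$ is the restricted isometry property (RIP):

$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2,\qquad\forall v\in\Sigma_{2K}.\tag{2}$$

If $x^*\in\Sigma_K$, then (2) allows us to promise a squared error of order $\sigma^2H$, where $H=K\log(N/K)$, before seeing any data.

This promise is pessimistic when the signal has only $K^*\ll K$ nonzeros. Giryes and Cevher [1] proposed to replace it by an *online* guarantee, computed after the run from the sparsity $\hat K$ of the output and its data error $f(\hat x)=\|u-\Phi\hat x\|^2$. Their bounds apply to any algorithm and any RIP matrix. They have a near-oracle noise term of order $\sigma\sqrt{\hat K\log N}$, and they improve as the isometry constants approach one. However, they also involve $f(\hat x)-f(x^*)$ and the tail of $x^*$, which are not observed. This leaves open how much of the improvement a fully computable bound can keep, and how the answer depends on $\delta$.

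In this paper, we determine that dependence. Let $\alpha\le1/10$ be the failure probability and $\ell=\log(1/\alpha)$. Suppose that $\delta\le1/2$, $K^*\le K/2$ and $\max\{8,\log(N/\alpha)\}\le K\le N^{1/3}$. Among guarantees valid on $\Sigma_K$, the smallest radius $r$ attainable throughout $\Sigma_{K^*}$ satisfies

$$\frac{r^2}{\sigma^2}\asymp K^*\log N+\begin{cases}\min\{\sqrt{H\ell}/\delta,\;H\}&\text{for nonadaptive rows,}\\[2pt] \min\{\sqrt{H\ell/\delta},\;H\}&\text{for sequential rows.}\end{cases}\tag{3}$$

The optimum is over all algorithms and all matrices satisfying (2), with any number of rows. In particular, for a nonadaptive matrix with $\delta\le\sqrt{\ell/H}$, no online guarantee improves on the pre-run one by more than a constant factor. We also prove lower bounds for $K$ up to $N/3$.

Section 2 gives the definitions and reviews earlier work. Section 3 states the theorems behind (3). Section 4 applies them to three examples, and Section 5 concludes.

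## 2. PRELIMINARIES

Throughout, we assume

$$0<\alpha\le\tfrac1{10},\qquad 0<\delta\le\tfrac12,\qquad\max\{8,\log(N/\alpha)\}\le K\le N/3,\tag{4}$$

and write

$$p=\log(N/K),\qquad H=Kp,\qquad b=\sqrt{N\ell}/K,\qquad D=K\log(1+b).$$

Since $\ell\le K$, we have $b\le e^{p/2}$, so $\log(1+b)\le p$ and $D\le H$. If $K\le N^{1/3}$, then also $D\ge H/6$. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants.

A *scheme* consists of a rule for choosing $\Phi$, an estimate $\hat x$ and a bound $B$. The last two are measurable functions of $u$, $\Phi$ and an independent random seed. The scheme is *nonadaptive* if $\Phi$ depends only on the seed, which includes deterministic matrices. It is *sequential* if row $t$ may also depend on $u_1,\dots,u_{t-1}$. The number of rows is arbitrary but fixed. A scheme is *valid* if

$$\mathbf P_{x^*}(\|\hat x-x^*\|\le B)\ge1-\alpha,\qquad\forall x^*\in\Sigma_K,$$

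where the probability is over the noise and the seed. Its *radius* $r(x_0)$ is the smallest $r$ with $\mathbf P_{x_0}(B\le r)\ge1-\alpha$.

A valid scheme is what statisticians call an honest confidence ball. The closest earlier result is that of Nickl and van de Geer [2]. For matrices with iid entries and fixed $\alpha$, they show that the squared radius cannot fall below the order of $\sigma^2\min\{\sqrt M,\sqrt N,K\log N\}$, in our normalization and in their asymptotic regimes. Their proof rests on the detection bound of Ingster, Tsybakov and Verzelen [3]. Further results for random matrices appear in [4, 5], and $\sigma^2D$ is the classical lower bound for $\Phi=I$ [6].

For deterministic matrices, the detection bounds in [3, Remark 4.1] and [7] need conditions on the correlations between columns. The bound in [8] is for a worst-case matrix. At the other extreme, Arias-Castro [9] shows that repeating a few random rows detects far weaker signals, but such matrices are far from satisfying (2). We know of no earlier result that determines the optimal radius from the isometry constant alone.

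Extra *random* measurements are used to estimate the recovery error in [10, 11]. Lower bounds for sequential sensing under an energy constraint are given in [9, 12]. Our sequential results constrain the final matrix by (2) instead.

We need two standard lemmas. For $0\le j\le N$, let

$$t_j=\sqrt{j+1}+\sqrt{2\log\Big(2^{j+2}\tbinom Nj/\alpha\Big)},$$

so that $t_j^2\le C(j\log(eN/j)+\ell)$.

**Lemma 1.** *Fix $\Phi$ and $x^*$. With probability at least $1-\alpha/2$, we have $|\langle n,w\rangle|\le\sigma t_{|S|}\|w\|$ for every index set $S$ and every $w$ in the span of $\Phi x^*$ and the columns indexed by $S$.*

*Proof.* If $|S|=j$, the span has dimension at most $j+1$. By Gaussian concentration, the projection of $n$ onto it has norm above $\sigma t_j$ with probability at most $\alpha2^{-j-2}/\binom Nj$. Sum over $S$. $\square$

The second lemma is the usual reduction to testing, as in [2].

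**Lemma 2.** *Suppose a valid scheme has $r(x_0)<\rho/2$ at some $x_0\in\Sigma_K$. Then there is an observable event $T$ with $\mathbf P_{x_0}(T)\le2\alpha$ and $\mathbf P_x(T)\ge1-\alpha$ for all $x\in\Sigma_K$ with $\|x-x_0\|\ge\rho$.*

*Proof.* Let $T$ be the complement of $\{\|\hat x-x_0\|\le B\le r(x_0)\}$. The first claim is a union bound. Outside $T$ we have $\|\hat x-x\|>\rho/2>B$, so the second follows from validity. $\square$

## 3. OPTIMAL ONLINE GUARANTEES

We begin with the lower bounds. They hold at every signal in $\Sigma_{\lfloor K/2\rfloor}$, however large its nonzero entries are.

**Theorem 3.** *Assume (4). Suppose a valid nonadaptive scheme uses a matrix that satisfies (2) with probability at least $0.95$. Then, for every $x_0\in\Sigma_{\lfloor K/2\rfloor}$,*

$$r(x_0)^2\ge c\,\sigma^2\min\Big\{\frac{\sqrt{H\ell}}{\delta},\;D\Big\}.$$

The RIP allows individual correlations between columns to be of order $\delta$. The main step of the proof shows that, against a random sparse vector, most rows of $\Phi^T\Phi-I$ nevertheless behave as if their entries were $O(\delta/\sqrt H)$.

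For sequential rows, the exponent of $\delta$ changes.

**Theorem 4.** *Assume (4) and $\delta\ge(K/N)^{3/4}$. Suppose a valid sequential scheme always produces a matrix that satisfies (2). Then, for every $x_0\in\Sigma_{\lfloor K/2\rfloor}$,*

$$r(x_0)^2\ge c\,\sigma^2\min\Big\{\sqrt{\frac{H\ell}{\delta}},\;D\Big\}.$$

The noise term in [1] uses only the column normalization and the lower isometry constant. For a deterministic matrix, these two assumptions give the bound of Theorem 3 up to a factor $\sqrt p$.

**Theorem 5.** *Assume (4). Let $\Phi$ be deterministic with unit columns, and suppose $\|\Phi v\|^2\ge\mu\|v\|^2$ on $\Sigma_{2K}$, where $0\le\mu<1$. Then every valid scheme using $\Phi$ satisfies, for every $x_0\in\Sigma_{\lfloor K/2\rfloor}$,*

$$r(x_0)^2\ge c\,\sigma^2\min\Big\{\frac{\sqrt{K\ell}}{1-\mu},\;D\Big\}.$$

We turn to upper bounds. Let $\Phi$ be a fixed matrix satisfying (2), and let any algorithm return $\hat x$ with $\hat K\le K$ nonzeros. Put $\ell'=\log(4/\alpha)$. We use two estimates of $\|\Phi(\hat x-x^*)\|^2$. The first comes from the data error:

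$$U_1=f(\hat x)-\sigma^2\big(M-2\sqrt{M\ell'}-2\ell'\big).$$

The second uses one more measurement. Let $z=\Phi^T(u-\Phi\hat x)=-\frac12\nabla f(\hat x)$, and let $\zeta$ be the norm of its $2K$ entries of largest magnitude. For $\gamma>0$, append the row $a=\sqrt\gamma\,z/\zeta$, with $a=0$ if $z=0$. Observe $y=\langle a,x^*\rangle+n'$, where $n'\sim\mathcal N(0,\sigma^2)$ is fresh noise, and set

$$U_2=\frac{\zeta}{\sqrt\gamma}\Big(y-\langle a,\hat x\rangle+\sigma\sqrt{2\ell'}\Big).$$

The corresponding guarantees are

$$B_i=\frac{2\sigma t_{\hat K}+\sqrt{\max\{U_i,0\}}}{\sqrt{1-\delta}},\qquad i=1,2.$$

**Theorem 6.** *Assume (4), and let $x^*\in\Sigma_K$ and $h=x^*-\hat x$.*

*(i) With probability at least $1-\alpha$,*

$$\|h\|\le B_1\le C\big(\|h\|+\sigma t_{\hat K}+\sigma(M\ell)^{1/4}\big).$$

*(ii) The augmented matrix always satisfies (2) with constant $\delta+\gamma$. If $\gamma\ge\ell/H$, then with probability at least $1-\alpha$,*

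$$\|h\|\le B_2\le C\big(\|h\|+\sigma t_{\hat K}+\sigma(H\ell/\gamma)^{1/4}\big).$$

Part (i) is not new in substance. It carries out the suggestion in [1] to subtract a lower bound on $\|n\|^2$, and its rate is that of [2, Theorem 1]. Part (ii) does not depend on $M$. Its extra row has energy at most $\gamma N/(2K)$. This is a small fraction of $\|\Phi\|_F^2\asymp N$, although it can exceed the energy of a typical row.

Combining the lower and upper bounds gives our main result.

**Theorem 7.** *Assume (4), $K\le N^{1/3}$ and $0\le K^*\le K/2$. Let $r$ be the infimum of $\sup_{x_0\in\Sigma_{K^*}}r(x_0)$ over valid schemes whose matrix always satisfies (2). Then $r$ obeys the first line of (3) for nonadaptive schemes and the second line for sequential schemes.*

All proofs are in Appendix A.

## 4. EXAMPLES

In this section, $\alpha$ is fixed and $K\le N^{1/3}$.

**Exact sparsity example.** By Theorem 7, a computable guarantee of the near-oracle order $\sigma\sqrt{K^*\log N}$ is attainable with nonadaptive rows exactly when

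$$K^*\gtrsim\min\big\{K,\ \delta^{-1}\sqrt{K/\log N}\big\}.$$

For constant $\delta$, the guarantee can thus follow the true sparsity down to about $\sqrt{K/\log N}$. At $\delta=H^{-1/2}$, the squared radius is at least of order $\sigma^2H$, even for the zero signal. With the gradient measurement and the same final isometry constant, it drops to the order $\sigma^2(K^*\log N+H^{3/4})$.

**Random matrix example.** A matrix with $M\ge CH$ rows and iid $\mathcal N(0,1/M)$ entries satisfies (2) with $\delta\asymp\sqrt{H/M}$, with probability at least $0.95$ [13, Chapter 9]. Theorem 3 then gives $r(x_0)^2\gtrsim\sigma^2\min\{\sqrt M,H\}$, which is the barrier of [2, 3]. That barrier is therefore a consequence of the isometry constant alone. No other nonadaptive ensemble with the same constant can avoid it.

**Compressible signal example.** The bound of [1] is also applied there to signals with a known decay profile. Suppose validity is required only for signals whose $i$th largest magnitude is at most $\beta_i$, where $\beta_i$ is nonincreasing. Let $K$ satisfy $\beta_K\ge\sigma\sqrt p$. At $x_0=0$, our lower-bound proofs use validity only at $K$-sparse vectors with entries bounded by $\sigma\sqrt p$, and these obey the profile. Theorems 3–5 therefore remain true at $x_0=0$ for this class.

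## 5. CONCLUSIONS

For $\max\{8,\log(N/\alpha)\}\le K\le N^{1/3}$, we determined how far online guarantees can be improved under the RIP. With nonadaptive rows, the optimum is reached either by the pre-run bound or by the data-error recipe of [1] on a matrix with $O(H/\delta^2)$ rows. With sequential rows, one gradient measurement replaces $1/\delta$ by $1/\sqrt\delta$ in the squared radius, and further rounds gain only a constant factor.

Our constants are far too crude for numerical use. We have not treated $K<\log(N/\alpha)$, and we do not know whether the factor $\sqrt p$ lost in Theorem 5 can be recovered.

## A. PROOFS OF THEOREMS 3–7

By scaling, take $\sigma=1$. Write $G=\Phi^T\Phi$ and $R=(G-I)/\delta$. Under (2),

$$|v^TRw|\le\|v\|\|w\|,\qquad\forall v,w\in\Sigma_K.\tag{5}$$

In particular, $|R_{ij}|\le1$, and for $v\in\Sigma_K$ any $K$ entries of $Rv$ have norm at most $\|v\|$. Put $k=\lfloor K/8\rfloor\ge K/16$ and $\kappa=k/N\le e^{-p}$.

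### A.1. Two lemmas

The first lemma is a truncated form of the second-moment method [3, 6].

**Lemma 8.** *Consider a valid nonadaptive scheme, $x_0\in\Sigma_{\lfloor K/2\rfloor}$ and $\lambda>0$. Let $X\in\Sigma_k$ be random and independent of the seed. Suppose there are sets $A_\Phi$ with $\mathbf P(X\in A_\Phi)\ge0.7$ such that every $v\in A_\Phi$ satisfies*

$$\lambda\|v\|^2\ge\rho^2,\qquad E_Xe^{\lambda X^TGv}\le e^{\ell/4}.$$

*Then $r(x_0)\ge\rho/2$.*

*Proof.* Suppose not, and take $T$ from Lemma 2. Define

$$Z=E_X\Big[1\{X\in A_\Phi\}\exp\Big(\sqrt\lambda\langle u-\Phi x_0,\Phi X\rangle-\tfrac\lambda2\|\Phi X\|^2\Big)\Big].$$

With $X'$ an independent copy of $X$, integrating over the noise gives

$$E_{x_0}Z^2=E\big[1\{X,X'\in A_\Phi\}e^{\lambda X^TGX'}\big]\le e^{\ell/4}.$$

When the signal is $x_0+\sqrt\lambda X$, the event $T^c\cap\{\lambda\|X\|^2\ge\rho^2\}$ has probability at most $\alpha$. By Cauchy–Schwarz,

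$$0.6\le\mathbf P(T,\ X\in A_\Phi)=E_{x_0}[1_TZ]\le\sqrt{2\alpha^{3/4}}<0.6,$$

a contradiction. $\square$

The second lemma extracts Gaussian behavior from the RIP. It turns a bound on the far tail of a sum into a bound at all smaller scales, in the spirit of the moment estimates of Latała [14]. Define

$$\Lambda_j(\theta)=\kappa\sum_i\big(\cosh(\theta R_{ji})-1\big).$$

**Lemma 9.** *Assume (5) and $p\ge30$. All but at most $2Ne^{-p/2}$ indices $j$ satisfy $\Lambda_j(\theta)\le120\,\theta^2/p$ for $0\le\theta\le p/30$.*

*Proof.* Let $(\nu_s)$ be a Poisson process of rate $k$. Let $V_s$ be the sum of the first $\nu_s$ terms of an iid sequence that is uniform on $\{\pm e_1,\dots,\pm e_N\}$. Then

$$\log Ee^{\theta(RV_s)_j}=s\Lambda_j(\theta).$$

We have $\mathbf P(\nu_1>K)\le8^{-K}e^{7k}\le e^{-K}\le1/N$. Given $\nu_1=m\le K$, the variable $\|V_1\|^2$ has mean $m$ and variance $2m(m-1)/N$. It therefore exceeds $4K$ with probability at most $1/N$. If $V_1\in\Sigma_K$ and $\|V_1\|^2\le4K$, then by (5) fewer than $K$ entries of $RV_1$ exceed $2$ in magnitude. Hence

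$$\sum_j\mathbf P(|(RV_1)_j|>2)\le K+2\le2Ne^{-p}.$$

So all but at most $2Ne^{-p/2}$ indices satisfy

$$\mathbf P(|(RV_1)_j|>2)\le e^{-p/2}.\tag{6}$$

Fix such a $j$, and put $Y_s=(RV_s)_j$ and $\theta_0=p/30\ge1$. We claim that $\Lambda_j'(\theta_0)\le8$. Otherwise, choose $s<1$ with $s\Lambda_j'(\theta_0)=8$. The inequalities $\coth t\le1+1/t$ and $|R_{ji}|\le1$ give $\Lambda_j''(\theta_0)\le2\Lambda_j'(\theta_0)$.

Under the law tilted by $e^{\theta_0Y_s-s\Lambda_j(\theta_0)}$, the variable $Y_s$ thus has mean $8$ and variance at most $16$. By Chebyshev's inequality it lies in $(2,14)$ with probability at least $1/2$. Undoing the tilt and using $\Lambda_j\ge0$ gives $\mathbf P(Y_s>2)\ge\frac12e^{-14\theta_0}$. The increment $Y_1-Y_s$ is symmetric and independent of $Y_s$, so

$$\mathbf P(|Y_1|>2)=2\,\mathbf P(Y_1>2)\ge\mathbf P(Y_s>2)>e^{-15\theta_0}=e^{-p/2}.$$

This contradicts (6) and proves the claim.

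Finally, $\Lambda_j$ is a power series in $\theta^2$ with nonnegative coefficients and no constant term. For $0<\theta\le\theta_0$, therefore,

$$\frac{\Lambda_j(\theta)}{\theta^2}\le\frac{\Lambda_j(\theta_0)}{\theta_0^2}\le\frac{\Lambda_j'(\theta_0)}{2\theta_0}\le\frac{120}p.\qquad\square$$

### A.2. Proof of Theorem 3

Let $X$ have a uniformly random support $S$ of size $k$ and independent random signs on $S$. Put $\psi(t)=\log(1+\kappa(\cosh t-1))$. Every index set $F$ has $\mathbf P(F\subseteq S)\le\kappa^{|F|}$, so expanding the product below gives

$$Ee^{\langle X,g\rangle}=E\prod_{j\in S}\big(1+(\cosh g_j-1)\big)\le\exp\sum_j\psi(g_j),\qquad\forall g\in\mathbb R^N.\tag{7}$$

The function $\psi$ is even and convex. It satisfies $\psi(t)\le\kappa t^2e^{|t|}/2$ and $\psi(t)\le|t|$. Using the first bound for $|t|\le p/2$ and the second otherwise, we get $\psi(t)\le2t^2/p$ for all $t$.

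Fix $\Phi$ satisfying (2). We claim that

$$E\sum_j\psi\big(\theta(RX)_j\big)\le\frac{CK\theta^2}p,\qquad0\le\theta\le\sqrt{p/120}.\tag{8}$$

If $p<30$, splitting the coordinates into blocks of size at most $K$ and using (5) gives $\|R\|\le\lceil N/K\rceil\le C$. Then (8) follows from $\psi(t)\le2t^2/p$.

If $p\ge30$, then $\theta\le p/30$. Call $j$ good if it satisfies the conclusion of Lemma 9. There are three kinds of terms.

- For good $j$, (7) and the symmetry of $X$ give $E\cosh(\theta(RX)_j)\le e^{\Lambda_j(\theta)}$. Since $\Lambda_j(\theta)\le120\theta^2/p\le1$, we get $E\psi(\theta(RX)_j)\le240\kappa\theta^2/p$. These terms total at most $240k\theta^2/p$.
- The other indices with $|(RX)_j|\le1$ contribute at most $Ne^{-p/2}\kappa\theta^2e^{p/30}\le k\theta^2/p$.
- By (5), fewer than $K$ indices have $|(RX)_j|>1$, and the squares of these entries sum to at most $k$. They contribute at most $2k\theta^2/p$.

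This proves (8).

Now let $\lambda=c_0\min\{\sqrt{p\ell/K}/\delta,\ \log(1+b)\}$ with $c_0$ a small constant, and let $\Psi(v)=\sum_j\psi(\lambda(Gv)_j)$. Since $G=I+\delta R$, convexity gives

$$\Psi(X)\le\tfrac k2\psi(2\lambda)+\tfrac12\sum_j\psi\big(2\lambda\delta(RX)_j\big).$$

For $c_0\le1/2$, we have

$$e^{2\lambda}-1\le(1+b)^{2c_0}-1\le2c_0b.\tag{9}$$

As $\cosh t-1\le(e^t-1)^2/2$ for $t\ge0$, the first term is at most $k\kappa c_0^2b^2\le c_0^2\ell$. Since $\ell\le K$, we also have $2\lambda\delta\le2c_0\sqrt p$. So (8) applies for small $c_0$, and the second term has mean at most $Cc_0^2\ell$.

Choose $c_0$ so that $E\Psi(X)\le\ell/16$. Let $A_\Phi$ be the set of possible values $v$ of $X$ with $\Psi(v)\le\ell/4$, and let $A_\Phi$ be empty if (2) fails. By Markov's inequality, $\mathbf P(X\in A_\Phi)\ge0.95\cdot\frac34>0.7$. By (7), Lemma 8 applies with

$$\rho^2=\lambda k\ge\frac{c_0}{16}\min\{\sqrt{H\ell}/\delta,\ D\}.\qquad\square$$

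### A.3. Proof of Theorem 4

Fix an integer $1\le s\le K/2$ and $\lambda>0$. Take $s$ disjoint blocks of $q=\lfloor N/s\rfloor$ coordinates. In each block choose one coordinate, uniformly and independently. Let $X$ equal $\sqrt\lambda$ on the chosen coordinates and zero elsewhere.

Let $Q$ and $P$ be the laws of the seed and the observations under the signals $x_0+X$ and $x_0$. Denote the rows by $a_t$, and subtract the known quantity $\langle a_t,x_0\rangle$ from $u_t$. Let $\mathcal F_t$ be generated by the seed and $u_1,\dots,u_t$. Expectations below are under the signal $x_0+X$. Put $m_t=E[X\mid\mathcal F_t]$ and $m=m_M$.

*Step 1: the divergence is controlled by $m$.* Given $\mathcal F_{t-1}$, the density of $u_t$ with respect to the standard normal law $\mathcal N$ is

$$g(y)=E\big[e^{y\langle a_t,X\rangle-\langle a_t,X\rangle^2/2}\mid\mathcal F_{t-1}\big].$$

Bayes' rule gives $(g'/g)(u_t)=\langle a_t,m_t\rangle$. The Gaussian logarithmic Sobolev inequality [15] states that $\int g\log g\,d\mathcal N\le\frac12\int(g'/g)^2g\,d\mathcal N$. By the chain rule for relative entropy,

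$$\mathrm{KL}(Q\|P)\le\tfrac12\sum_tE\langle a_t,m_t\rangle^2\le\tfrac12E\|\Phi m\|^2.$$

The last step is Jensen's inequality, because $\langle a_t,m_t\rangle=E[\langle a_t,m\rangle\mid\mathcal F_t]$. The first step is a discrete counterpart of the causal estimation formula of [16].

Sort the entries of $m$ by size and split them into groups of $K$, as in the proof of [17, Proposition 3.5]. The norms of the groups sum to at most $\|m\|+\|m\|_1/\sqrt K$. By (5) and $\|m\|_1=s\sqrt\lambda$,

$$\|\Phi m\|^2\le\|m\|^2+\delta\big(\|m\|+\|m\|_1/\sqrt K\big)^2\le2\|m\|^2+2\delta\lambda s^2/K.$$

*Step 2: $m$ is small in $\ell_2$.* Fix a block. Revealing the choices in the other blocks can only increase the expected squared norm of the posterior mean on this block, so condition on them. Let $x^{(j)}$ be the value of $X$ when $j$ is chosen in the fixed block, and let $f_j$ be the corresponding density of the seed and observations.

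Completing the square in each observation shows that $f_j^2/f_i$ is the density for the perturbation $2x^{(j)}-x^{(i)}$, multiplied by $\exp\|\Phi(x^{(j)}-x^{(i)})\|^2$. By (2), this factor is at most $e^{3\lambda}$. The posterior probabilities $f_j/\sum_if_i$ therefore satisfy

$$E\sum_j\Big(\frac{f_j}{\sum_if_i}\Big)^2=\frac1q\int\frac{\sum_jf_j^2}{\sum_if_i}\le\frac1{q^3}\sum_{i,j}\int\frac{f_j^2}{f_i}\le\frac{e^{3\lambda}}q,$$

where we used $1/\sum_if_i\le q^{-2}\sum_i1/f_i$. Summing over the blocks gives $E\|m\|^2\le2\lambda s^2e^{3\lambda}/N$. Hence

$$\mathrm{KL}(Q\|P)\le\lambda s^2\Big(\frac{2e^{3\lambda}}N+\frac\delta K\Big).\tag{10}$$

*Step 3: choice of parameters.* Let $s_1=\sqrt{K\ell/(p\delta)}\ge1$, and recall that $\delta\ge e^{-3p/4}$.

If $s_1\le K/2$, take $s=\lfloor s_1\rfloor$ and $\lambda=p/12$. Then $e^{3\lambda}/N\le\delta/K$, so (10) is at most $\ell/4$. Also $\lambda s\ge\sqrt{H\ell/\delta}/24$.

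If $s_1>K/2$, then $K^2/4<s_1^2\le N\ell$, so $b\ge1/2$. Take $s=\lfloor K/2\rfloor$ and $\lambda=\frac1{12}\log(1+b)\le p/12$. The first term of (10) is at most $b(1+b)K^2/(24N)\le\ell/8$, and the second is at most $\ell/12$. Also $\lambda s\ge D/36$.

In both cases $\mathrm{KL}(Q\|P)\le\ell/4$. If $r(x_0)<\frac12\sqrt{\lambda s}$, the event of Lemma 2 and the data processing inequality would give

$$\mathrm{KL}(Q\|P)\ge0.9\log\frac1{2\alpha}-\log2>\ell/4,$$

because $\ell\ge\log10$. Thus $r(x_0)^2\ge\lambda s/4$. $\square$

### A.4. Proof of Theorem 5

Write $G=\mu I+(1-\mu)W$. Then $W$ has unit diagonal, and its principal submatrices of size at most $2K$ are positive semidefinite. Choose $S$ uniformly among the sets of size $k$. Given $S$, draw $X$ from the cube $[-1,1]^S$ with density proportional to $\exp(-\frac12x^T(I+W)x)$.

By Jensen's inequality, the average of this weight over the cube is at least $e^{-k/3}$. It follows that

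$$\mathbf P(X^TWX>4k)\le e^{-5k/3}<0.2,\qquad\mathbf P(\|X\|^2<c_1k)\le e^{k/3}(\pi ec_1/2)^{k/2}\le0.1$$

for a small constant $c_1$. The second bound uses the volume of a Euclidean ball. Let $A_\Phi$ be the set of possible values $v$ of $X$ with $v^TWv\le4k$ and $\|v\|^2\ge c_1k$.

For $\Gamma\in\{I,W\}$ and $v\in\Sigma_k$, consider

$$\theta\mapsto\int_{[-1,1]^S}\exp\Big(-\tfrac12x^T(I+W)x+\theta x^T\Gamma v-\tfrac12\theta^2v^T\Gamma v\Big)dx.$$

The exponent is jointly concave in $(x,\theta)$. Marginals of log-concave functions are log-concave [18], so this function of $\theta$ is log-concave. It is also even, and hence largest at zero. Therefore

$$E[e^{\theta X^T\Gamma v}\mid S]\le e^{\theta^2v^T\Gamma v/2}.$$

Let $v\in A_\Phi$ and $\theta\ge0$. Taking $\Gamma=W$ gives $Ee^{\theta X^TWv}\le e^{2k\theta^2}$. Now take $\Gamma=I$, with $v$ restricted to $S$. Since all entries of $X$ and $v$ lie in $[-1,1]$,

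$$E[e^{\theta\langle X,v\rangle}\mid S]\le\exp\big(\min\{\theta,\theta^2\}\,|S\cap\operatorname{supp}v|\big).$$

Average over $S$ as in (7), and use $e^{\min\{\theta,\theta^2\}}-1\le2(e^\theta-1)^2$. This gives $Ee^{\theta\langle X,v\rangle}\le\exp(2k\kappa(e^\theta-1)^2)$. By Cauchy–Schwarz,

$$Ee^{\lambda X^TGv}\le\exp\big(k\kappa(e^{2\lambda}-1)^2+4k\lambda^2(1-\mu)^2\big).$$

Take $\lambda=\frac16\min\{\sqrt{\ell/K}/(1-\mu),\ \log(1+b)\}$. By (9) with $c_0=1/6$, the exponent is at most $2\ell/9$. Lemma 8 applies with $\rho^2=c_1\lambda k$. $\square$

### A.5. Proofs of Theorems 6 and 7

We start with Theorem 6. Put $w=\Phi h$ and $t=t_{\hat K}$, and work on the event of Lemma 1. There $|\langle n,w\rangle|\le t\|w\|$. We show that, outside a further event of probability at most $\alpha/2$,

$$\|w\|^2-2t\|w\|\le U_i\le\|w\|^2+2t\|w\|+\eta_i\tag{11}$$

for a suitable $\eta_i$. The left inequality gives $\|w\|\le2t+\sqrt{\max\{U_i,0\}}$, as in [1], and then (2) gives $\|h\|\le B_i$. The right inequality gives $B_i\le C(\|h\|+t+\sqrt{\eta_i})$.

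For (i), we have $f(\hat x)=\|n\|^2+2\langle n,w\rangle+\|w\|^2$. By [19, Lemma 1], $\big|\|n\|^2-M\big|\le2\sqrt{M\ell'}+2\ell'$ with probability at least $1-2e^{-\ell'}=1-\alpha/2$. This yields (11) with $\eta_1=4\sqrt{M\ell'}+4\ell'$. Since $\ell'\le t^2$, part (i) follows.

For (ii), every $v\in\Sigma_{2K}$ satisfies $\langle a,v\rangle^2\le\gamma\|v\|^2$, which proves the RIP claim. Next,

$$U_2=\|w\|^2+\langle n,w\rangle+\frac\zeta{\sqrt\gamma}\big(n'+\sqrt{2\ell'}\big).$$

With probability at least $1-\alpha/2$ we have $|n'|\le\sqrt{2\ell'}$, and then (11) holds with $\eta_2=2\zeta\sqrt{2\ell'/\gamma}$. By Lemma 1,

$$\zeta=\max_{v\in\Sigma_{2K},\,\|v\|=1}\langle w+n,\Phi v\rangle\le\sqrt{1+\delta}\,(\|w\|+t_{2K})\le C(\|w\|+\sqrt H).$$

Thus $\eta_2\le C(\|w\|^2+\ell/\gamma+\sqrt{H\ell/\gamma})$. The assumption $\gamma\ge\ell/H$ gives $\ell/\gamma\le\sqrt{H\ell/\gamma}$, and part (ii) follows. $\square$

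We now prove the lower bounds in Theorem 7. Since $D\ge H/6$, the two minima in (3) follow from Theorems 3 and 4. To check the extra hypothesis of Theorem 4, note that $8\le K\le e^{p/2}$, which gives $e^{-3p/4}\le\ell/H\le1/2$. We may therefore apply that theorem with $\max\{\delta,\ell/H\}$ in place of $\delta$.

The term $K^*\log N$ is the standard Fano bound [20], whose proof also covers our sequential schemes. For $K^*\ge1$, the Gilbert–Varshamov bound gives at least $\max\{3,N^{cK^*}\}$ vectors in $\Sigma_{K^*}$ of norm $\rho$, with pairwise distances at least $\rho/2$. Each satisfies $\mathrm{KL}(\mathbf P_x\|\mathbf P_0)=\frac12E_x\|\Phi x\|^2\le\rho^2$. If the radius is below $\rho/4$ at all of them, then $\hat x$ identifies the true one with probability at least $0.8$. Fano's inequality then forces $\rho^2\ge cK^*\log N$.

For the upper bounds, let $\hat x$ minimize $f$ over $\Sigma_{K^*}$. Theorem 6 shows that $B_1$ and $B_2$ are valid on $\Sigma_K$. If $x^*\in\Sigma_{K^*}$, then $f(\hat x)\le f(x^*)$. On the event of Lemma 1 this gives $\|w\|\le2t_{\hat K}$, so

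$$\|h\|^2+t_{\hat K}^2\le C(K^*\log N+\ell).$$

There are matrices with $M\le CH/\delta^2$ rows that satisfy (2) with constant $\delta/2$ [13, Chapter 9]. For such a matrix, $B_1$ has squared radius at most $C(K^*\log N+\sqrt{H\ell}/\delta)$. If $\delta\ge2\ell/H$, then $B_2$ with $\gamma=\delta/2$ has squared radius at most $C(K^*\log N+\sqrt{H\ell/\delta})$.

Finally, minimizing $f$ over $\Sigma_K$ and reporting the constant $2t_K/\sqrt{1-\delta}$ is valid by Lemma 1. Its squared radius is at most $CH$, which covers the remaining cases. $\square$

## B. REFERENCES

[1] R. Giryes and V. Cevher, "Online performance guarantees for sparse recovery," in *ICASSP*, 2011.

[2] R. Nickl and S. van de Geer, "Confidence sets in sparse regression," *Ann. Statist.*, vol. 41, no. 6, pp. 2852–2876, 2013.

[3] Yu. I. Ingster, A. B. Tsybakov, and N. Verzelen, "Detection boundary in sparse regression," *Electron. J. Statist.*, vol. 4, pp. 1476–1526, 2010.

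[4] A. Carpentier, O. Collier, L. Comminges, A. B. Tsybakov, and Y. Wang, "Minimax rate of testing in sparse linear regression," arXiv:1804.06494, 2018.

[5] T. T. Cai and Z. Guo, "Accuracy assessment for high-dimensional linear regression," *Ann. Statist.*, vol. 46, no. 4, 2018.

[6] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, vol. 8, no. 5, 2002.

[7] E. Arias-Castro, E. J. Candès, and Y. Plan, "Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism," *Ann. Statist.*, vol. 39, no. 5, pp. 2533–2556, 2011.

[8] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," *Electron. J. Statist.*, vol. 6, 2012.

[9] E. Arias-Castro, "Detecting a vector based on linear measurements," *Electron. J. Statist.*, vol. 6, 2012.

[10] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

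[11] D. M. Malioutov, S. R. Sanghavi, and A. S. Willsky, "Sequential compressed sensing," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, 2010.

[12] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[14] R. Latała, "Estimation of moments of sums of independent real random variables," *Ann. Probab.*, vol. 25, no. 3, 1997.

[15] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, no. 4, 1975.

[16] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, no. 1, 1970.

[17] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 301–321, 2009.

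[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, 2000.

[20] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?," *Appl. Comput. Harmon. Anal.*, vol. 34, no. 2, 2013.
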